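# Optimal Regression in Infinite Dimensions under an Unknown Log-Concave Design

Claude

*Autonomous unpublished manuscript*

Nearest neighbour regression predicts a $\gamma$-Hölder function to within $O(r_n^\gamma)$, where $r_n$ is the typical distance from a new observation to the closest of $n$ samples. We prove that for every log-concave regressor in a Hilbert space, with regularly decaying covariance eigenvalues, the optimal prediction error is of order $(r_n/\log n)^\gamma$. This rate is attained by a single estimator that has no tuning parameters, sees the regressors only through their distances, and knows nothing about their law. It is not attained by $k$-nearest neighbours for any $k$, nor by any other averaging rule. The main step is a Jackson inequality that is free of dimension and shape: under any log-concave law in a ball of radius $r$, every 1-Lipschitz function is within $24r/q$, in $L^2$, of a polynomial of degree $q\ge 8$.

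**Keywords:** Regression, nearest neighbour rules, functional data, log-concave measures, polynomial approximation.

**MSC2020:** Primary 62G08, secondary 41A17, 62R10.

## 1 Introduction

Suppose that a laboratory wants to infer the protein content $Y$ of a batch of grain from its absorption spectrum $X$, using $n$ batches for which both were measured. If all that is known is that similar spectra give similar contents, the natural approach is to average over the batches whose spectra are closest to the new one. But a spectrum is a curve, and curves have no close neighbours. The distance $r_n$ to the nearest of $n$ samples is typically of order $(\log n)^{-\beta}$, where $\beta$ measures the smoothness of the curves. It is therefore important to know whether $r_n$ limits every method, or only those that average.

Koepernik [13] bounds the error of $k$-nearest neighbour regression in metric spaces through small ball probabilities. For Gaussian curves and a $\gamma$-Hölder regression function he obtains a logarithmic rate, and he asks for lower bounds and for the best choice of $k$. The classical benchmark is $r_n^\gamma$ [3]. It cannot be improved at a fixed point [15], nor when the law of $X$ ranges over all laws on a set of given entropy [16].

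For a fixed law and a random new observation, more is possible. Dereich, Müller-Gronbach and Ritter [8] already found a gap of a factor $\log n$ between their upper and lower bounds for the related problem of quadrature. Following work on Hermite approximation [2], Liu [14] showed that the optimal rate for Lipschitz functions on Hilbert space is $r_n/\log n$ if $X$ has *independent* coordinates with *known* laws, such as Gaussian or uniform ones, in a known basis. The estimator in [14] is built from these laws, and correlated non-Gaussian regressors are left open there. Bizeul and Klartag [4] consider general log-concave laws on $\mathbb R^d$. Their bounds depend on a rate of polynomial approximation, which they note is known in few high-dimensional cases.

We show that neither independence nor knowledge of the law is needed, and that log-concavity is enough. Our estimator divides the space into nearest neighbour cells and fits a penalised polynomial of degree proportional to $\log n$ on each. Its error is of order $(r_n/\log n)^\gamma$, and no estimator does better, even one that is told the law of $X$. Averaging rules lose at least a factor $(\log n)^{\gamma/2}$.

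The gain comes from an approximation theorem which, to our knowledge, is new. Uniform approximation of 1-Lipschitz functions on a ball of radius $r$ in $\mathbb R^d$ by polynomials of degree $q$ has the classical error bound $O(dr/q)$ [18]. We remove the factor $d$ in $L^2$, for all log-concave laws at once. The proof combines a convexity theorem of Klartag and Putterman [12], used for spectral estimates in [10], with a moment calculation known from the theory of Gaussian mixtures [21].

Section 2 fixes the setting and defines the estimator, and Section 3 states the results. Section 4 gives examples, including the supremum norm setting of [13]. Section 5 contains the main proofs.

## 2 Preliminaries and Setup

Let $E$ be a separable real Hilbert space. We write $|\cdot|$ for its norm and for that of the Hilbert tensor powers $E^{\otimes j}$. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $E\times\mathbb R$, with $\mathbb EY^2<\infty$. Denote the law of $X$ by $\mu$, and put $m(x):=\mathbb E[Y\mid X=x]$. Positive constants $c,C$ do not depend on $n$ and may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

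For $\gamma\in(0,1]$, let $[g]_\gamma:=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\gamma$ and
$$\mathcal F_\gamma:=\{g\colon \|g\|_\infty\le1,\ [g]_\gamma\le1\}.$$
The error and the worst-case error of an estimator $\widetilde m$ are
$$\operatorname{Err}(\widetilde m):=\big(\mathbb E|\widetilde m(X)-m(X)|^2\big)^{1/2},\qquad \operatorname{Err}_\gamma(\widetilde m):=\sup\operatorname{Err}(\widetilde m).$$
The supremum runs over all laws of $(X,Y)$ with $X\sim\mu$, $m\in\mathcal F_\gamma$ and $\mathbb EY^2\le2$. We use the same notation in other metric spaces.

### 2.1 Log-Concave Laws

A law $\nu$ on a separable Banach space is *log-concave* if
$$\nu(\theta K+(1-\theta)K')\ge\nu(K)^\theta\nu(K')^{1-\theta}$$
for all compact $K,K'$ and $\theta\in(0,1)$. We use four known facts, in which all constants are absolute.

**(L1)** [5] Log-concavity is preserved by continuous affine maps, independent sums, and conditioning on convex Borel sets of positive measure. A log-concave law on $\mathbb R^d$ has a log-concave density on an affine subspace. The norm of a log-concave vector has all moments, and a real log-concave variable satisfies $\|\xi\|_{L^p}\le Cp\|\xi\|_{L^2}$ for $p\geq1$.

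**(L2)** [6] If a law on $\mathbb R^d$ has density proportional to $\mathrm e^{-|x-y|^2/(2s)}$ with respect to a log-concave law, then every 1-Lipschitz function has variance at most $s$ under it.

**(L3)** (Paouris' inequality, see [1].) A centred log-concave vector $Z$ with covariance $\Sigma$ satisfies
$$(\mathbb E|Z|^p)^{1/p}\le C\big((\operatorname{tr}\Sigma)^{1/2}+p\|\Sigma\|_{\rm op}^{1/2}\big),\qquad p\ge1.$$
This passes from $\mathbb R^d$ to $E$ by monotone convergence.

**(L4)** (The slicing theorem [11], in its form for densities.) A log-concave probability density on $\mathbb R^N$ with identity covariance is bounded by $C^N$.

Unless stated otherwise, we assume that $X$ is not almost surely constant and that
$$\mu\le A\nu\quad\text{for some log-concave law $\nu$ on $E$ and some }A\ge1.\tag{1}$$
The main case is $\mu=\nu$. Let $\bar x$ be the mean of $\nu$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of its covariance, with orthonormal eigenvectors $e_j$.

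We call a positive, non-increasing sequence $(b_j)$ *regular* if $b_{2j}\ge cb_j$ and $\sum_{i>j}b_i\le Cjb_j$ for all $j$. Any such sequence with $b_j\asymp j^{-a}\log^{a'}(j+1)$, $a>1$, is regular. Regularity implies
$$b_j\le C(N/j)^Cb_N\quad(j\le N),\qquad \tau_N:=\sum_{i>N}b_i\asymp Nb_N,\qquad \tau_{2N}\le(1-c)\tau_N.\tag{2}$$
The last two relations follow from $\tau_N-\tau_{2N}\ge Nb_{2N}$.

### 2.2 Nearest Neighbour Estimation

An *averaging rule* is an estimator $\sum_iW_i(x)Y_i$ with $\sum_i|W_i(x)|\le1$. Its weights may depend on $X_1,\dots,X_n$, on $\mu$ and on independent randomness, but not on the responses. This includes $k_n$-nearest neighbours for any sequence $k_n$ and any metric or semi-metric.

To define our estimator, put
$$q:=\lfloor\tfrac1{16}\log n\rfloor,\qquad M:=\lfloor n^{1/16}\rfloor,\qquad T:=\lceil \mathrm e^{(\log n)^{1/3}}\rceil,\qquad \zeta:=n^{-1/4},$$
and $I:=\{M+T+1,\dots,n\}$. We take $n$ large enough that $q\ge8$ and $|I|\ge n/2$. The first $M$ samples serve as prototypes, as in [9], and the next $T$ determine a radius:
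$$D(x):=\min_{a\le M}|x-X_a|,\qquad R:=\max_{M<i\le M+T}D(X_i).$$
A log-concave law is either a point mass or has no atoms, so $R>0$ almost surely.

The cell $C_a$ consists of the points $x$ with $D(x)\le R$ whose nearest prototype is $X_a$, with ties going to the smallest index. It is an intersection of a ball with half-spaces, so it is convex. Define
$$K(x,y):=\Big(1+\frac{\langle x-X_a,y-X_a\rangle}{R^2}\Big)^q\qquad\text{if }x,y\in C_a,$$
and $K(x,y):=0$ if $x$ and $y$ have no cell in common. The estimator is
$$\widehat m(x):=\big(K(x,X_i)\big)_{i\in I}^{\top}\Big(\big(K(X_i,X_j)\big)_{i,j\in I}+\zeta|I|\,\mathrm{Id}\Big)^{-1}(Y_i)_{i\in I}.\tag{3}$$
It is a linear combination, with weights of either sign, of responses observed within distance $2R$ of $x$. By polarisation, the weights depend only on distances.

### 2.3 Small Ball Probabilities

Write $p_x(\delta):=\mathbb P(|X-x|\le\delta)$.

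**Lemma 2.1.** *Let $N\in\mathbb N$.*

*(i) If $\lambda_j\le b_j$ for a regular sequence $(b_j)$, then there is $C_1$, independent of $N$, such that $\delta_N:=C_1\sqrt{Nb_N}$ satisfies*
$$\mathbb P\big(p_X(\delta_N)<\mathrm e^{-C_1N}\big)\le(A+1)\mathrm e^{-\sqrt N}.$$

*(ii) If $\lambda_N>0$, put $z(x):=(\langle x-\bar x,e_j\rangle/\sqrt{\lambda_j})_{j\le N}$. There is an absolute $c_0>0$ such that, for every $x\in E$,*
$$p_x\big(c_0\sqrt{N\lambda_N}\big)\le\mathbb P\big(|z(X)-z(x)|\le c_0\sqrt N\big)\le A\mathrm e^{-N}.$$

*Proof.* (i) Under $\nu$, the vector with coordinates $\langle x-\bar x,e_j\rangle/\sqrt{b_{j\wedge N}}$ has a covariance of norm at most 1 and trace at most $CN$. Apply (L3) with $p=\sqrt N$ and Markov's inequality. This shows that an ellipsoid with semi-axes $s_j=C\sqrt{Nb_{j\wedge N}}$ has $\mu$-measure at least $1-A\mathrm e^{-\sqrt N}$.

By comparison of volumes and Eq. (2), its projection onto the first $N$ coordinates is covered by $\prod_{j\le N}(3s_j/s_N)\le\mathrm e^{CN}$ balls of radius $s_N$. The remaining coordinates have norm at most $s_N$. Hence the ellipsoid splits into at most $\mathrm e^{CN}$ pieces of diameter at most $4s_N$. The pieces of $\mu$-measure below $\mathrm e^{-(C+1)N}$ have total measure at most $\mathrm e^{-N}$, and the claim follows.

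(ii) The first inequality holds because $z$ is $\lambda_N^{-1/2}$-Lipschitz. The second follows from (L4), since a ball of radius $c_0\sqrt N$ in $\mathbb R^N$ has volume at most $(c_0\sqrt{2\pi\mathrm e})^N$. □

## 3 Main Results

Put $\ell:=\lceil\log n\rceil$. If $(\lambda_j)$ is regular, Lemma 2.1 shows that the typical nearest neighbour distance is $r_n\asymp\sqrt{\ell\lambda_\ell}$. The rate in the following theorem is therefore $(r_n/\log n)^\gamma$.

**Theorem 3.1.** *Suppose that Eq. (1) holds and that $(\lambda_j)$ is regular. Let $\gamma\in(0,1]$. The following hold for all large $n$.*

*(i) The estimator (3) satisfies $\operatorname{Err}_\gamma(\widehat m)\le C(\lambda_\ell/\ell)^{\gamma/2}$.*

*(ii) Every estimator satisfies $\operatorname{Err}_\gamma(\widetilde m)\ge c(\lambda_\ell/\ell)^{\gamma/2}$.*

*(iii) Every averaging rule satisfies $\operatorname{Err}_\gamma(\widetilde m)\ge c\lambda_\ell^{\gamma/2}$.*

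*Both lower bounds hold even if $\mu$ is known and the responses are free of noise.*

The upper bound is a case of the next result, which makes no assumption on the eigenvalues or on $m$.

**Theorem 3.2.** *Suppose that Eq. (1) holds. There is an absolute constant $C$ such that, for every $\gamma\in(0,1]$ and every bounded $\gamma$-Hölder function $g$,*
$$\operatorname{Err}(\widehat m)\le\|m-g\|_{L^2(\mu)}+C\sqrt A\,[g]_\gamma\Big(\frac{\|R\|_{L^2}}{\log n}\Big)^{\gamma}+C\big(\|g\|_\infty+\|Y\|_{L^2}\big)\mathrm e^{-\frac12(\log n)^{1/3}}.$$

This in turn rests on the following Jackson inequality. Its bound on the coefficients is what allows a polynomial in infinitely many variables to be learnt from $\mathrm e^{O(q)}$ samples.

**Theorem 3.3.** *Let $\nu$ be a log-concave law supported in the closed ball of radius $r$ about $x_0\in E$. Let $f$ be Lipschitz, and let $q\ge8$ be an integer. There are $\Theta_j\in E^{\otimes j}$ such that the polynomial $P(x):=\sum_{j=0}^q\langle\Theta_j,((x-x_0)/r)^{\otimes j}\rangle$ satisfies*
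$$\|f-P\|_{L^2(\nu)}\le\frac{24\,r}{q}\,[f]_1,\qquad\sum_{j=0}^q|\Theta_j|\le\mathrm e^{q/2}\|f\|_{L^2(\nu)}.$$

*Remark 3.4.* (i) The order $r/q$ is optimal already on an interval. For the uniform law on a convex body in $\mathbb R^d$, Theorem 3.3 is a higher-degree counterpart of the Payne–Weinberger inequality [19], which concerns approximation by constants.

(ii) Theorem 3.2 applies to powers of $Y$, and so to the conditional moments and variance studied in [13]. Suppose that $\mathbb EY^4<\infty$ and that the first two conditional moments are bounded and $\gamma$-Hölder. Let $\widehat m_2$ be the estimator (3) applied to $Y^2$. By Cauchy–Schwarz, $\widehat m_2-\widehat m^2$ estimates the conditional variance in $L^1$ at the rate of Theorem 3.1(i).

(iii) The results concern a random new observation, so they do not conflict with the pointwise bounds of [15]. The numerical constants in Section 2.2 were chosen to shorten the proofs and are not meant for practical sample sizes.

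## 4 Examples

If $\lambda_j\asymp j^{-2\beta-1}$ with $\beta>0$, then $r_n\asymp(\log n)^{-\beta}$, and Theorem 3.1 gives
$$\operatorname{Err}_\gamma(\widehat m)\asymp\inf_{\widetilde m}\operatorname{Err}_\gamma(\widetilde m)\asymp(\log n)^{-\gamma(\beta+1)}.\tag{4}$$

*Remark 4.1.* The same estimator attains Eq. (4) in each of the following cases.

(i) $X$ is a Brownian motion or a Gaussian process with exponential kernel, viewed in $L^2([0,1])$. Here $\beta=1/2$. For known $\mu$ and $\gamma=1$, this is the rate found in [14].

(ii) $X=\sum_jj^{-\beta-1/2}\xi_je_j$, where the $\xi_j$ are centred, uncorrelated, of unit variance and jointly log-concave. For instance, the blocks $(\xi_j)_{2^i\le j<2^{i+1}}$ may be independent and uniform on arbitrary unknown convex bodies with this normalisation.

(iii) $X$ is any of the above, conditioned on an unknown event of positive probability.

(iv) $X$ solves $\mathrm dX_t=(X_t-X_t^3)\,\mathrm dt+\mathrm dB_t$ on $[0,1]$ with $X_0=0$. Put $U(x):=x^2/2-x^4/4$. The density of $X$ with respect to Wiener measure is $\exp\big(U(X_1)-\frac12\int_0^1(U'^2+U'')(X_t)\,\mathrm dt\big)$. This is bounded, so Eq. (1) holds with $\beta=1/2$.

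In [13], the Hölder condition refers to the supremum norm, which allows a larger class of regression functions. The estimator improves on the benchmark $(\log n)^{-\gamma\beta}$ there too.

**Theorem 4.2.** *Let $X$ be a non-constant log-concave random element of $C([0,1])$ with $\mathbb E|X_t-X_s|^2\le C|t-s|^{2\beta}$, where $\beta\in(0,1]$. Define $\mathcal F_\gamma$ by the supremum norm, and compute $\widehat m$ from $L^2([0,1])$ distances. Then*
$$\operatorname{Err}_\gamma(\widehat m)=O\big((\log n)^{-a}\big)\qquad\text{for every }a<\gamma\beta\Big(1+\frac1{2\beta+1}\Big).$$
*If $X$ is a Brownian motion, this allows every $a<3\gamma/4$, whereas every averaging rule satisfies $\operatorname{Err}_\gamma(\widetilde m)\ge c(\log n)^{-\gamma/2}$.*

We do not claim that the exponent in Theorem 4.2 is optimal. Our matching bounds are for Hilbert norms.

## 5 Proofs

We begin with Theorem 3.3. By duality, we must show that a function $h$ whose low moments almost vanish is almost orthogonal to every Lipschitz function. The moments imply that strong Gaussian noise makes $h$ exponentially small. A convexity property then shows that much weaker noise already makes $h$ small, and such noise barely affects a Lipschitz function.

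Let $W$ be a bounded log-concave vector in $\mathbb R^d$, and let $G$ be an independent standard Gaussian vector. For $s>0$, let $\pi_s$ be the density of $W+\sqrt sG$. For bounded measurable $h$, put
$$h_s(y):=\mathbb E[h(W)\mid W+\sqrt sG=y],\qquad\Phi_h(s):=\int h_s^2\,\pi_s\le\mathbb Eh(W)^2.$$
Gaussian convolution is injective, so $\Phi_h>0$ unless $h(W)=0$ almost surely. The next lemma is due to Klartag and Putterman [12]. We include its proof for completeness.

**Lemma 5.1.** *We have $\Phi_h'(s)=-\int|\nabla h_s|^2\pi_s$, $\Phi_h''\ge0$, and $(\Phi_h')^2\le\Phi_h\Phi_h''$. In particular, $\log\Phi_h$ is convex if $\Phi_h>0$.*

*Proof.* Write $u:=h_s$ and $V:=-\log\pi_s$. By (L1), $V$ is convex. Since $W$ and $h$ are bounded, all derivatives of $u$ and $V$ grow at most polynomially in $y$, locally uniformly in $s$, while $\pi_s$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

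Both $\pi_s$ and $u\pi_s$ solve the heat equation $\partial_s=\frac12\Delta$. With $\mathcal D:=\frac12\Delta-\nabla V\cdot\nabla$, it follows that
$$\partial_su=\mathcal Du,\qquad\frac{\mathrm d}{\mathrm ds}\int F\pi_s=\int(\partial_sF-\mathcal DF)\,\pi_s$$
for $F=u^2$ and $F=|\nabla u|^2$. Direct differentiation gives
$$(\partial_s-\mathcal D)u^2=-|\nabla u|^2,\qquad(\partial_s-\mathcal D)|\nabla u|^2=-|\nabla^2u|^2-2\nabla^2V(\nabla u,\nabla u).$$
The first identity yields the formula for $\Phi_h'$. Put $\mathcal L:=\Delta-\nabla V\cdot\nabla$. The second identity, convexity of $V$ and the integrated Bochner formula give
$$\Phi_h''\ge\int\big(|\nabla^2u|^2+\nabla^2V(\nabla u,\nabla u)\big)\pi_s=\int(\mathcal Lu)^2\pi_s.$$
Since $\Phi_h'=\int u\,\mathcal Lu\,\pi_s$, Cauchy–Schwarz finishes the proof. □

**Lemma 5.2.** *Let $W\sim\nu$ be a centred log-concave vector in $E$ with $|W|\le1$, and let $f$ be 1-Lipschitz with $\mathbb Ef(W)=0$. Write $\|\cdot\|$ for the norm of $L^2(\nu)$ and $a_j(h):=|\mathbb E[h(W)W^{\otimes j}]|$. For $q\ge8$ and $h\in L^2(\nu)$,*
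$$\mathbb E[h(W)f(W)]\le\frac{12}q\|h\|+\mathrm e^{3q/8}\|f\|\max_{0\le j\le q}a_j(h).\tag{5}$$

*Proof.* Put $t:=q/8\ge1$. By continuity and homogeneity, we may take $h$ bounded with $\|h\|=1$. If $a_j(h)>\mathrm e^{-3t}$ for some $j\le q$, then Eq. (5) follows from Cauchy–Schwarz. It therefore suffices to prove $\mathbb E[hf]\le12/q$ for bounded $h$ with
$$\|h\|\le1,\qquad a_j(h)\le\mathrm e^{-3t}\quad(0\le j\le q).\tag{6}$$

Let $\Pi$ be an orthogonal projection of finite rank. Replacing $W$ by $\Pi W$ and $h$ by $\mathbb E[h\mid\Pi W]$ preserves Eq. (6). Moreover, $f(\Pi W)-\mathbb Ef(\Pi W)\to f(W)$ in $L^2$ as $\Pi$ increases to the identity. We may thus assume that $E=\mathbb R^d$ and $h\ne0$.

*Step 1: strong noise.* Let $\varphi$ be the density of $G/\sqrt t$. Since $W$ is centred, Jensen's inequality gives
$$\pi_{1/t}(y)=\varphi(y)\,\mathbb E\,\mathrm e^{t\langle y,W\rangle-t|W|^2/2}\ge\mathrm e^{-t/2}\varphi(y).$$
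With $W'$ an independent copy of $W$, we obtain
$$\begin{aligned}\Phi_h(1/t)&\le\mathrm e^{t/2}\int\Big(\mathbb E\big[h(W)\mathrm e^{t\langle y,W\rangle-t|W|^2/2}\big]\Big)^2\varphi(y)\,\mathrm dy\\&=\mathrm e^{t/2}\,\mathbb E\big[h(W)h(W')\mathrm e^{t\langle W,W'\rangle}\big]=\mathrm e^{t/2}\sum_{j\ge0}\frac{t^j}{j!}a_j(h)^2.\end{aligned}$$
By Eq. (6), the terms with $j\le q$ sum to at most $\mathrm e^{-5t}$. As $a_j(h)\le1$ for all $j$, the remaining terms sum to at most $\mathrm e^{-q}\sum_j(\mathrm et)^j/j!\le\mathrm e^{-5t}$. Hence $\Phi_h(1/t)\le2\mathrm e^{-9t/2}\le\mathrm e^{-3t}$.

*Step 2: weak noise.* Put $\kappa:=3t^2$. Since $\log\Phi_h$ is convex and non-positive, Step 1 implies
$$\Phi_h(s)\le\mathrm e^{-\kappa s},\qquad0<s\le1/t.$$
Integrating by parts gives
$$\int_0^{1/t}(-\Phi_h')\,\mathrm e^{\kappa s/2}\,\mathrm ds\le1+\frac\kappa2\int_0^\infty\mathrm e^{-\kappa s/2}\,\mathrm ds=2.$$
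By Cauchy–Schwarz,
$$\int_0^{1/t}\sqrt{-\Phi_h'(s)}\,\mathrm ds\le\sqrt2\,\sqrt{2/\kappa}=\frac2{\sqrt3\,t}.\tag{7}$$

*Step 3: pairing with $f$.* By (L2),
$$\|f\|^2-\Phi_f(s)=\mathbb E\operatorname{Var}\big(f(W)\mid W+\sqrt sG\big)\le s.$$
Since $-\Phi_f'$ is non-increasing, it follows that $-\Phi_f'\le1$. It also follows that $H(s):=\int h_sf_s\pi_s$ tends to $\mathbb E[hf]$ as $s\downarrow0$.

Polarising Lemma 5.1 gives $H'=-\int\nabla h_s\cdot\nabla f_s\,\pi_s$, so $|H'|\le\sqrt{-\Phi_h'}$. Also $\|f\|^2\le\frac12\mathbb E|W-W'|^2\le1$, so $|H(1/t)|\le\mathrm e^{-3t/2}\le1/(4t)$. With Eq. (7), we conclude that
$$\mathbb E[hf]\le\frac1{4t}+\frac2{\sqrt3\,t}\le\frac{3}{2t}=\frac{12}q.\qquad\square$$

*Proof of Theorem 3.3.* Suppose first that $\nu$ and $f$ are as in Lemma 5.2. Consider the set of functions
$$v+\sum_{j\le q}\langle\Theta_j,x^{\otimes j}\rangle,\qquad\|v\|\le12/q,\quad\sum_j|\Theta_j|\le\mathrm e^{3q/8}\|f\|.$$
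It is convex and weakly compact in $L^2(\nu)$, and its support function is the right-hand side of Eq. (5). By the separation theorem, it contains $f$.

In general, put $z:=(x-x_0)/r$, and let $\bar z$ be the mean of $z$ under $\nu$. The variable $y:=(z-\bar z)/2$ is centred and lies in the unit ball, and $f$ is $2r[f]_1$-Lipschitz in $y$. Apply the first case to a multiple of $f-\int f\,\mathrm d\nu$, rescale, and restore the mean. This gives a polynomial in $y$ with error at most $24r[f]_1/q$. Its coefficient norms sum to at most $(1+\mathrm e^{3q/8})\|f\|\le\mathrm e^{q/2}\|f\|$.

Finally, expand $\langle\Theta_j,y^{\otimes j}\rangle$ in $z$. Since $|\bar z|\le1$, this produces $2^j$ terms, each with a coefficient of norm at most $2^{-j}|\Theta_j|$. The sum of the coefficient norms therefore does not increase. □

*Proof of Theorem 3.2.* Condition on $X_1,\dots,X_{M+T}$, which fixes $R$ and the cells. We define a map $\Psi$ from $E$ into the orthogonal sum of $M$ copies of $\bigoplus_{j\le q}E^{\otimes j}$. For $x\in C_a$, its $a$-th component is
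$$\Big(\tbinom qj^{1/2}\big((x-X_a)/R\big)^{\otimes j}\Big)_{0\le j\le q},$$
and its other components vanish. Outside the cells, $\Psi:=0$. Then $K(x,y)=\langle\Psi(x),\Psi(y)\rangle$ and $|\Psi|^2\le2^q$. Moreover, $\widehat m=\langle\widehat w,\Psi\rangle$, where $\widehat w$ minimises
$$\frac1{|I|}\sum_{i\in I}\big(Y_i-\langle w,\Psi(X_i)\rangle\big)^2+\zeta|w|^2.$$
Let $w_*$ minimise $\mathbb E(Y-\langle w,\Psi(X)\rangle)^2+\zeta|w|^2$, and put $m_*:=\langle w_*,\Psi\rangle$.

The estimation error is handled by a standard argument for ridge regression, as in [20]. With $S:=|I|^{-1}\sum_{i\in I}\Psi(X_i)\otimes\Psi(X_i)$, the normal equations give
$$\widehat w-w_*=(S+\zeta)^{-1}\frac1{|I|}\sum_{i\in I}\Big(\big(Y_i-m_*(X_i)\big)\Psi(X_i)-\zeta w_*\Big).$$
The summands are independent, and they are centred by the definition of $w_*$. Comparison with $w=0$ shows that $\mathbb E(Y-m_*(X))^2\le\mathbb EY^2$. Hence
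$$\mathbb E\sup_x|\widehat m(x)-m_*(x)|^2\le\frac{4^q\,\mathbb EY^2}{\zeta^2|I|}\le2n^{-3/8}\,\mathbb EY^2.\tag{8}$$

For the approximation error, minimality of $w_*$ implies that, for every $w$,
$$\|m-m_*\|_{L^2(\mu)}\le\|m-\langle w,\Psi\rangle\|_{L^2(\mu)}+\sqrt\zeta\,|w|.\tag{9}$$
Put $\varepsilon:=R/q$ and $f(x):=\inf_y\{g(y)+[g]_\gamma\varepsilon^{\gamma-1}|x-y|\}$. Since $u^\gamma\le\varepsilon^\gamma+\varepsilon^{\gamma-1}u$ for $u\ge0$,
$$\|f-g\|_\infty\le[g]_\gamma\varepsilon^\gamma,\qquad[f]_1\le[g]_\gamma\varepsilon^{\gamma-1},\qquad\|f\|_\infty\le\|g\|_\infty.$$
If $\nu(C_a)>0$, then $\nu(\cdot\mid C_a)$ is log-concave and supported within distance $R$ of $X_a$. Theorem 3.3 gives a polynomial $P_a$ with
$$\int_{C_a}|f-P_a|^2\,\mathrm d\mu\le A\,\nu(C_a)\big(24[g]_\gamma\varepsilon^\gamma\big)^2.$$
If $\nu(C_a)=0$, put $P_a:=0$. By the coefficient bound, $\sum_aP_a\mathbb 1_{C_a}=\langle w,\Psi\rangle$ for some $w$ with
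$$|w|^2\le M\mathrm e^q\|g\|_\infty^2\le n^{1/8}\|g\|_\infty^2.$$
Thus Eq. (9) becomes
$$\|m-m_*\|_{L^2(\mu)}\le\|m-g\|_{L^2(\mu)}+25\sqrt A\,[g]_\gamma(R/q)^\gamma+\|g\|_\infty\big(\mu(D>R)^{1/2}+n^{-1/16}\big).$$
Now take $L^2$ norms over the conditioning variables. Exchangeability gives $\mathbb P(D(X)>R)\le1/T$, and Jensen's inequality gives $\|R^\gamma\|_{L^2}\le\|R\|_{L^2}^\gamma$. Together with Eq. (8), this proves the theorem. □

Theorem 3.1 requires a bound on $R$ and two tools for lower bounds.

**Lemma 5.3.** *If $\lambda_j\le b_j$ for a regular sequence $(b_j)$, then $\|R\|_{L^2}\le C\sqrt{\ell b_\ell}$ for large $n$.*

*Proof.* Apply Lemma 2.1(i) with $N:=\lfloor(\log M)/(2C_1)\rfloor\asymp\ell$. Then
$$\mathbb P(D(X)>\delta_N)=\mathbb E(1-p_X(\delta_N))^M\le(A+1)\mathrm e^{-\sqrt N}+\mathrm e^{-\sqrt M}.$$
Since $D(X)\le|X-X_1|$, which has a finite fourth moment,
$$\mathbb ER^2\le\delta_N^2+T\,\mathbb E\big[D(X)^2\mathbb 1_{\{D(X)>\delta_N\}}\big]\le\delta_N^2+CT\mathrm e^{-c\sqrt\ell}.$$
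The last term decays faster than every power of $\ell$, whereas $\delta_N^2\asymp\ell b_\ell\ge c\ell^{-C}$ by Eq. (2). □

The next proposition places bumps with random signs, as in [8, 14], on the random partition of [7]. Its analysis through ratios of ball measures follows [17].

**Proposition 5.4.** *Let $X$ have any law on a separable metric space $(E,\rho)$. Let $\delta\in(0,1]$ satisfy $p_x(2\delta)\le1/(2n)$ for all $x$. Then, for every $J\in\mathbb N$ and every estimator, already with noiseless responses,*
$$\operatorname{Err}_\gamma(\widetilde m)^2\ge\frac1{32}\Big(\frac\delta J\Big)^{2\gamma}\,\mathbb E\big[p_X(\delta)^{1/J}\big].$$

*Proof.* Put $\eta:=\delta/(2J)$ and $t_i:=\delta+2\eta i$. For $x$ in the support of $\mu$, the product of the ratios $p_x(t_{i-1})/p_x(t_i)$ over $1\le i\le J$ is at least $p_x(\delta)$. By the inequality of arithmetic and geometric means, some $t=t_i-\eta$ satisfies
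$$\mathbb E\Big[\frac{p_X(t-\eta)}{p_X(t+\eta)}\Big]\ge\mathbb E\big[p_X(\delta)^{1/J}\big].\tag{10}$$
Take points $Z_1,Z_2,\dots$ with law $\mu$ and uniform signs $\sigma_1,\sigma_2,\dots$, all independent of each other and of the regressors. Define
$$\phi_a(x):=\Big(\min\Big\{\eta,\ t-\rho(x,Z_a),\ \min_{b<a}\rho(x,Z_b)-t\Big\}\Big)_+^\gamma,\qquad m:=\frac12\sum_a\sigma_a\phi_a.$$
We have $[\phi_a]_\gamma\le1$, and the sets $\{\phi_a>0\}$ are disjoint. At most two terms therefore contribute to $m(x)-m(y)$, so $m\in\mathcal F_\gamma$. Let $Y_i:=m(X_i)$.

Given $X$, let $Z_a$ be the first point within distance $t+\eta$ of $X$. With probability $p_X(t-\eta)/p_X(t+\eta)$ it lies within distance $t-\eta$, and then $m(X)=\sigma_a\eta^\gamma/2$.

Given $X$ and all the $Z_b$, with probability at least $1/2$ no sample point lies within distance $t$ of $Z_a$. When both events occur, the data are independent of $\sigma_a$, so the conditional mean squared error is at least $\eta^{2\gamma}/4$. Averaging and using Eq. (10) gives the claim. □

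**Lemma 5.5.** *Let $F$ be a random function and $B>0$ a random number, jointly independent of the regressors and weights, with $F/B\in\mathcal F_\gamma$. Put $\Gamma(x,y):=2\,\mathbb E[F(x)F(y)]$. Suppose that $\Gamma(x,x)=1$ for all $x$, and that*
$$\mathbb P\big(|\Gamma(X,X_1)|>1-\theta\big)\le1/(2n)$$
*for some $\theta\in(0,1)$. Then every averaging rule satisfies $\operatorname{Err}_\gamma(\widetilde m)^2\ge\theta^2/(4\,\mathbb EB^2)$.*

*Proof.* Put $\Delta:=F(X)-\sum_iW_i(X)F(X_i)$, and write $\mathbb E_F$ for the expectation over $F$ alone. With probability at least $1/2$, we have $|\Gamma(X,X_i)|\le1-\theta$ for all $i$. On this event $\mathbb E_F[F(X)\Delta]\ge\theta/2$, so $\mathbb E_F\Delta^2\ge\theta^2/2$ by Cauchy–Schwarz. Hence $\mathbb E\Delta^2\ge\theta^2/4$.

On the other hand, applying the rule to the noiseless regression function $F/B$ gives $\mathbb E[\Delta^2\mid F,B]\le B^2\operatorname{Err}_\gamma(\widetilde m)^2$. Taking expectations finishes the proof. □

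*Proof of Theorem 3.1.* (i) Apply Theorem 3.2 with $g=m$, and Lemma 5.3. By Eq. (2), the last term in Theorem 3.2 is negligible.

(ii) Put $N:=\lceil\log(2An)\rceil\asymp\ell$ and $\delta:=\frac12c_0\sqrt{N\lambda_N}$, which tends to zero. By Lemma 2.1(ii), $p_x(2\delta)\le1/(2n)$ for all $x$.

Use Lemma 2.1(i) with $b_j=\lambda_j$. By Eq. (2), there is an integer $L$, independent of $n$, such that $\delta_{LN}\le\delta$. For large $n$, we thus have $p_X(\delta)\ge\mathrm e^{-C_1LN}$ with probability at least $1/2$. Proposition 5.4 with $J=N$ now gives
$$\operatorname{Err}_\gamma(\widetilde m)\ge c(\delta/N)^\gamma\asymp(\lambda_\ell/\ell)^{\gamma/2}.$$

(iii) Keep this $N$, and let $z$ be as in Lemma 2.1(ii). Take $\omega\sim\mathcal N(0,\mathrm{Id}_N/N)$ and an independent $U$ that is uniform on $[0,2\pi]$. Put
$$F(x):=\cos\big(\langle\omega,z(x)\rangle+U\big),\qquad B:=2(1+|\omega|)\lambda_N^{-\gamma/2}.$$
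For large $n$ we have $F/B\in\mathcal F_\gamma$, and $\mathbb EB^2\le16\lambda_N^{-\gamma}$. Furthermore,
$$\Gamma(x,y)=\exp\big(-|z(x)-z(y)|^2/(2N)\big).$$
By Lemma 2.1(ii), Lemma 5.5 applies with $\theta=1-\mathrm e^{-c_0^2/2}$. Since $\lambda_N\asymp\lambda_\ell$, the claim follows. □

*Proof of Theorem 4.2.* The law of $X$ in $L^2([0,1])$ is log-concave. Projecting onto step functions on $N$ equal intervals shows that $\sum_{j>N}\lambda_j\le CN^{-2\beta}$, and so $\lambda_j\le Cj^{-2\beta-1}$. By Lemma 5.3, $\|R\|_{L^2}\le C\ell^{-\beta}$.

Fix $\alpha\in(0,\beta)$ and $\varepsilon>0$, and let $[x]_\alpha$ denote the Hölder seminorm of a path $x$. By (L1) and Kolmogorov's continuity criterion, $[X]_\alpha$ has all moments. Hence the probability that $X$ lies outside $S_n:=\{x\colon[x]_\alpha\le\ell^\varepsilon\}$ decays faster than every power of $\ell$.

Averaging over an interval of length $u\in(0,1]$ gives $\|x\|_\infty\le u^{-1/2}\|x\|_2+[x]_\alpha u^\alpha$. If $0<\|x\|_2\le1$, the choice $u=\|x\|_2^{2/(2\alpha+1)}$ yields
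$$\|x\|_\infty\le(1+[x]_\alpha)\|x\|_2^{\chi},\qquad\chi:=\frac{2\alpha}{2\alpha+1}.$$
Since $m\in\mathcal F_\gamma$ is bounded, its restriction to $S_n$ is therefore $\gamma\chi$-Hölder for the $L^2$ norm, with constant at most $C\ell^\varepsilon$. By McShane's formula and truncation, this restriction extends to a function $g\colon L^2([0,1])\to[-1,1]$ with the same Hölder constant. Theorem 3.2 gives
$$\operatorname{Err}_\gamma(\widehat m)\le C\ell^{\,\varepsilon-\gamma\chi(\beta+1)}.$$
Taking $\alpha$ close to $\beta$ and $\varepsilon$ small proves the upper bound.

Now let $X$ be a Brownian motion. Put $N:=\lceil14\log(4n)\rceil$ and
$$z_j(x):=\sqrt N\big(x(j/N)-x((j-1)/N)\big),\qquad 1\le j\le N.$$
Take independent $J$ and $U$, uniform on $\{1,\dots,N\}$ and $[0,2\pi]$ respectively. Let $F(x):=\cos(z_J(x)+U)$ and $B:=2(2\sqrt N)^\gamma$. Then $F/B\in\mathcal F_\gamma$ and
$$\Gamma(x,y)=\frac1N\sum_{j=1}^N\cos\big(z_j(x)-z_j(y)\big).$$
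For two independent Brownian paths, the summands are independent with mean $1/\mathrm e$. By Hoeffding's inequality, $|\Gamma|$ exceeds $3/4$ with probability at most $2\mathrm e^{-N/14}\le1/(2n)$. Lemma 5.5 gives $\operatorname{Err}_\gamma(\widetilde m)\ge cN^{-\gamma/2}$. □
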